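# SHARP ITERATION BOUNDS FOR THE DUAL ALGORITHM FOR $L_1$ ISOTONIC OPTIMIZATION WITH WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a finite set with a partial order $\ll$. A real function $g$ on $X$ is isotonic if $x\ll y$ implies $g(x)\le g(y)$. For data $f$ and weights $\omega>0$ on $X$, the $L_1$ isotonic optimization problem is

$$(\mathrm P):\quad \text{minimize }\sum_{x\in X}\omega(x)\,|f(x)-g(x)|\ \text{ over all isotonic } g .$$

The problem arises in order restricted inference [1], where it can be solved by a version of the Minimum Lower Sets Algorithm [2]. The *Dual Algorithm* of Chung [3] solves it together with a dual flow problem, treating the points one after another. Each iteration is either a *circuit*, which changes the flow, or a *cut*, which raises $g$ on a connected set. It is proved in [3] that the algorithm is finite when the values of $f$ and $\omega$ are commensurable. Faster methods for (P) are now known, see [5] through [8], and we do not improve their running times. They treat all points at once and do not describe the sequence of fits obtained by treating them one at a time. For that sequence, the only earlier bound we know is the one familiar from the Hungarian method [9]: at most $n$ cuts for each of $n$ points.

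We determine how far the finiteness theorem of [3] can be improved. Let $X$ have at most $n$ points, and let the weights be integers with sum at most $W$, where $W\ge n$. Over all instances and all choices left open by the algorithm, the largest number of iterations is

$$\Theta\Big(W+\min\Big\{n\sqrt W,\ \frac{n^2}{\log n}\Big\}\Big),$$

and the second term is the order of the largest number of cuts. For unit weights the worst case is thus $\Theta(n^{3/2})$ iterations. For arbitrary real weights it is $\Theta(n^2/\log n)$ cuts, so the quadratic bound is never attained. This last estimate reflects a property of (P) itself: it is also the worst-case number of connected level sets occurring in the successive fits. Commensurability of $f$ can be dropped, while that of $\omega$ cannot.

The lower bounds on cuts hold for every choice of paths, but they depend on the order in which the points are selected. Sorting the points by $f$ does not avoid them, and with large integer weights a random order can still cost $\Omega(n^2/\log^4 n)$ cuts in expectation. On the other hand, every instance has an order for which a finite run makes at most $2n$ cuts.

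Our main example embeds part of Batcher's bitonic network [10] in (P). Simulating gates by geometrically decreasing capacities goes back to Goldschlager, Shaw and Staples [11]. The matching upper bound encodes level sets by degree sequences, in the spirit of Fredman's count for set maxima reported in [12]. Its logarithm is related to the one in the lower bounds for shifting networks [13], which we do not use. The infinite run adapts the examples of Zwick [14] and of Backman and Huynh [15] for the Ford–Fulkerson method.

## 2. Partial problems

Let $\mathcal L$ be the set of arcs $(x,y)$ such that $y$ is an immediate successor of $x$. As in [3], we assume $f>0$. Logarithms are to base 2. The algorithm maintains functions $g,h$ on $X$ and $F$ on $\mathcal L$.

**Dual Algorithm.** Start with $g\equiv0$, $h\equiv 0$, $F\equiv0$.

*Step 1:* Let $UN=\{x\mid g(x)<f(x),\ |h(x)|<\omega(x)\}$. If it is empty, stop. Otherwise select $x^*\in UN$, keeping the previous choice if it still belongs to $UN$.

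*Step 2:* An arc $(x,y)$ may be traversed forwards if $g(x)=g(y)$, and backwards if $F(x,y)>0$. Let $S$ be the set of points reachable from $x^*$. Call $y$ a *sink* if $g(y)=f(y)$ and $h(y)>-\omega(y)$. Go to Step 3 if $S$ contains a sink, and to Step 4 otherwise.

*Step 3 (circuit):* Choose an elementary path from $x^*$ to a sink $y^*$. Let $\alpha$ be the least of $\omega(x^*)-h(x^*)$, $\omega(y^*)+h(y^*)$, and the values of $F$ on the backward arcs. Add $\alpha$ to $h(x^*)$ and to $F$ on the forward arcs. Subtract it from $h(y^*)$ and from $F$ on the backward arcs. Go to Step 1.

*Step 4 (cut):* Let $\beta$ be the least of the numbers $g(y)-g(x)$ for $(x,y)\in\mathcal L$ with $x\in S$, $y\notin S$, and $f(x)-g(x)$ for $x\in S$ with $h(x)>-\omega(x)$. Add $\beta$ to $g$ on $S$. Go to Step 1.

This is the algorithm of [3, Section 3] with its auxiliary node suppressed. The Painted Network Algorithm [4] used there may return any path as in Step 3, and it returns $S$ when there is none. The graph $(X,\mathcal L)$ is assumed connected in [3]. Our examples are connected, and our upper bounds do not need this.

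A point that leaves $UN$ never returns. Every run therefore follows some *order* $x_1,\dots,x_n$ of $X$: *phase* $t$ consists of the iterations with $x^*=x_t$, and it is empty if $x_t$ has already left $UN$.

REMARK 1. The update rules preserve the following facts; compare [3, Propositions 1 and 2].

- The function $g$ is isotonic, $F\ge0$, and $F(x,y)=0$ unless $g(x)=g(y)$.
- The number $h(x)$ is the flow out of $x$ minus the flow into $x$, and $|h|\le\omega$.
- If $g(x)>f(x)$, then $h(x)=-\omega(x)$.
- Before the phase of $x$ we have $h(x)\le0$, with equality if $g(x)<f(x)$. After that phase, $g(x)<f(x)$ implies $h(x)=\omega(x)$.

REMARK 2. Since $g$ is constant on $S$, a cut *starts* at one value $\ell=g(x^*)$ and *arrives* at one value $\ell'>\ell$, which belongs to $f(X)$. The cuts of one phase arrive at increasing values, so a phase has at most $n$ cuts. A point raised during a phase has value at most $g(x^*)$ for the rest of that phase.

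REMARK 3. A cut is of the *first kind* if $\ell'=f(x)$ for some $x\in S$. A whole run has at most $n$ such cuts. Every other cut is of the *second kind*, and has an arc $(x,y)$ with $x\in S$ and $g(y)=\ell'$. By Remark 2, $y$ already had the value $\ell'$ when the phase began.

For $R\subseteq X$, the *partial problem* is to minimize

$$E_R(g)=\sum_{x\in R}\omega(x)\,(f(x)-g(x))^+ +\sum_{x\in X}\omega(x)\,(g(x)-f(x))^+$$

over nonnegative isotonic $g$. For $R=X$ it is (P). If $R\subseteq R'$, then $E_{R'}-E_R$ is nonincreasing in $g$. As $E_R$ is separable, we obtain the usual lattice inequality [16]

$$E_R(\min(g,g'))+E_{R'}(\max(g,g'))\le E_R(g)+E_{R'}(g').$$

Taking $R=R'$ shows that the compact set of minimizers has a least element $g_R$. The general case gives $g_R\le g_{R'}$. For a given order, put $g_t=g_{\{x_1,\dots,x_t\}}$, so that $0=g_0\le g_1\le\dots\le g_n$.

A *block* of $g$ is a pair $(C,\ell)$, where $\ell>0$ and $C$ is a connected component of $\{x\mid g(x)=\ell\}$ in the graph $(X,\mathcal L)$.

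LEMMA. (i) *If $(C,\ell)$ is a block of $g_R$, then $C$ contains a point of $R$ and a point $s$ with $f(s)=\ell$.*

(ii) *If phase $t$ ends, then $g=g_t$ at that moment, whatever paths were chosen.*

*Proof.* (i) Shifting $g_R$ on $C$ by a small amount in either direction keeps it nonnegative and isotonic. If $C$ misses $R$, the downward shift does not increase $E_R$. If no point of $C$ has $f=\ell$, then $E_R$ is linear in the shift, and hence constant. In both cases $g_R$ would not be the least minimizer.

(ii) Let $R=\{x_1,\dots,x_t\}$. By Remark 1, at the end of phase $t$ the number $-h(x)$ is a subgradient at $g(x)$ of the term of $E_R$ belonging to $x$. For isotonic $\gamma$,

$$\sum_x h(x)\gamma(x)=\sum_{(x,y)\in\mathcal L}F(x,y)[\gamma(x)-\gamma(y)]\le0,$$

with equality for $\gamma=g$. Hence $g$ minimizes $E_R$.

It remains to show that every cut in the first $t$ phases preserves $g\le g_R$. Let a cut raise $S$ to $\ell'$, and suppose that $A=\{x\in S\mid g_R(x)<\ell'\}$ is nonempty. An immediate successor $y\notin A$ of a point of $A$ has $g_R(y)\ge\ell'$, either because $y\in S$ or because $g(y)\ge\ell'$. So $g_R$ may be raised slightly on $A$.

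For $x\in A$, the right derivative at $g_R(x)$ of the term of $x$ is at most $-h(x)$. This is clear if $h(x)=-\omega(x)$. Otherwise $f(x)\ge\ell'$, so the derivative is $-\omega(x)$ for $x\in R$, and it is $0\le-h(x)$ for $x\notin R$. The inequality is strict for $x=x^*$.

No flow enters $A$: if $F(z,x)>0$ and $x\in A$, then $z\in S$ and $g_R(z)\le g_R(x)$, so $z\in A$. Thus $\sum_A h\ge0$. If $x^*\notin A$, a path from $x^*$ can enter $A$ only along a backward arc, and then $\sum_Ah>0$. In either case raising $g_R$ on $A$ decreases $E_R$, a contradiction. ∎

Put $M(n,W)=\min\{n\sqrt W,\ n^2/\log n\}$. In both theorems below, $n$ is sufficiently large, $X$ has at most $n$ points, and the implied constants are absolute.

ITERATION THEOREM. *Let $W\ge n$.*

(a) *For all real data and positive real weights, every run, finite or not, has $O(n^2/\log n)$ cuts. If the weights are integers with sum at most $W$, every run has at most $W$ circuits and $O(M(n,W))$ cuts.*

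(b) *There are an instance with integer weights of sum at most $W$ and at most $2n$ arcs, and an order, such that every run in that order has $\Omega(M(n,W))$ cuts. For $W=n$ all weights are $1$. The data can be chosen so that the order is that of increasing $f$, or so that it is that of decreasing $f$.*

(c) *Some instance with integer weights of sum at most $W$ has a run with $\Omega(W)$ circuits. For $W\le n^2$, the instance and the order can be chosen so that this holds for every choice of paths.*

(d) *Some instance with nine points, integer data and incommensurable weights has an infinite run.*

SELECTION THEOREM. (a) *Every instance has an order in which every finite run has at most $2n$ cuts.*

(b) *There is an instance with integer weights for which selecting each new $x^*$ uniformly from $UN$ gives $\Omega(n^2/\log^4n)$ cuts in expectation, however the paths are chosen.*

The upper bounds are proved in the next section, and the examples are constructed in the last.

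## 3. Upper bounds

In this section $n=|X|\ge2$. The saving of a logarithm comes from the fact that an increasing sequence of isotonic functions has few small blocks through a given point at a given value, however large the degrees in $\mathcal L$ are.

PROPOSITION 1. *For any order, the functions $g_1,\dots,g_n$ have together at most $n^{7/4}+4n^2/\log n$ different blocks.*

*Proof.* Fix $s\in X$ and put $\ell=f(s)$. For $v\in X$, let $a(v)$ be the first $t$ with $g_t(v)\ge\ell$ and $b(v)$ the first $t$ with $g_t(v)>\ell$, where $\infty$ is allowed. For each $u$, list its immediate predecessors by increasing $a$ and its immediate successors by decreasing $b$. Break ties once and for all, so that the lists do not depend on $t$.

Suppose that $g_t(u)=\ell$. A predecessor $v$ of $u$ has $g_t(v)=\ell$ exactly when $a(v)\le t$, and a successor does exactly when $b(v)>t$. Hence the neighbours of $u$ with value $\ell$ form an initial segment of each list.

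Let $(C,\ell)$ be a block of some $g_t$ with $s\in C$ and $|C|=k$. Enumerate $C$ by breadth-first search, starting with $u_1=s$. When $u_i$ is processed, append its $p_i$ predecessors in $C$ that have not yet been enumerated, and then its $q_i$ such successors, each in the order of its list. These are the first $p_i$ and the first $q_i$ members of the two lists that have not yet been enumerated. By induction on $i$, the sequence $(p_1,q_1,\dots,p_k,q_k)$ therefore determines $C$, without reference to $t$. Its sum is $k-1$, so there are at most $\binom{3k-2}{k-1}\le2^{3k-2}$ such blocks.

Put $c=(\log n)/4$. By Lemma (i), every block arises from some $s$ in this way. So at most $n8^c=n^{7/4}$ blocks have at most $c$ points. Each $g_t$ has at most $n/c$ larger blocks. ∎

PROPOSITION 2. *Every run has at most $2n+n^{7/4}+4n^2/\log n$ cuts.*

*Proof.* At most $2n$ cuts are of the first kind or belong to a phase that does not end. Take any other cut, say in phase $t$, with $\ell'$ and $(x,y)$ as in Remark 3. Assign to it the block $(C,\ell')$ of $g_{t-1}$ containing $y$. Note that $x\notin C$.

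For $t'\ge t$ we have $\ell'\le g_{t'}(x)\le g_{t'}(y)$. So if $y$ still has the value $\ell'$, its block contains $x$. Thus $t-1$ is the last index at which $(C,\ell')$ occurs. The block consequently determines the phase, and $\ell'$ determines the cut within the phase. Proposition 1 now applies. ∎

PROPOSITION 3. *If the weights are integers with sum at most $W$, every run has at most $W$ circuits and at most $8n\sqrt W$ cuts.*

*Proof.* The functions $h$ and $F$ remain integral, so phase $t$ has at most $\omega(x_t)$ circuits. By Remark 2 the run is finite and has at most $n^2$ cuts. We may therefore assume $n\le W\le n^2$.

Call $g_t(u)$ a *landing value* of phase $t$ if $u$ is raised in that phase. When two cuts of a phase are consecutive iterations, the second set contains the first, since all arcs used to reach the first set remain usable. Hence a landing value is the arrival value of a cut that is followed by a circuit or that ends the phase. So phase $t$ has at most $\omega(x_t)+1$ landing values, and the sum of these numbers is at most $2W$.

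A cut of the second kind does not end its phase. At most $W$ of them are followed by a circuit. Each of the others is followed by a cut that raises the point $y$ of Remark 3. Different cuts in one phase have different points $y$. Put $\tau=\lceil n/\sqrt W\rceil$, and divide these remaining cuts into two classes.

In the first class, $y$ was not raised in any of the preceding $\tau$ phases. For a fixed $y$ this happens at most $n/\tau+1$ times, so the class has at most $n\sqrt W+n$ cuts.

In the second class, the arrival value of the cut is a landing value of one of the preceding $\tau$ phases. A landing value of a given phase is used at most once in each of the next $\tau$ phases, so the class has at most $2W\tau\le 2n\sqrt W+2W$ cuts.

Including the cuts of the first kind, the total is at most $3n\sqrt W+3W+2n\le8n\sqrt W$. ∎

PROPOSITION 4. *There is an order in which every finite run has at most $2n$ cuts.*

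*Proof.* Define the order backwards, starting with $R_n=X$. Given $R_t$, let $x_t$ be a point of $R_t$ at which $g_{R_t}$ is smallest, let $m_t$ be its value, and put $R_{t-1}=R_t\setminus\{x_t\}$.

By Lemma (i), $g_t$ takes no value in $(0,m_t)$. By Remark 2, every point raised in phase $t$ therefore ends that phase at $m_t$. Let $V_t$ be the set of positive values of $g_t$, and let $k_t$ count the members of $V_{t-1}$ that are at most $m_t$. Then $|V_t|\le|V_{t-1}|-k_t+1$, so $\sum_t k_t\le n$. By Remark 3, phase $t$ has at most $k_t$ cuts of the second kind. There are at most $n$ cuts of the first kind. ∎

## 4. Examples

A *comparator network* of depth $d$ on $r$ wires is a sequence of $d$ layers, each consisting of disjoint pairs of wires. Each pair, or comparator, puts the smaller of its two values on a designated wire and the larger on the other. Given such a network and an integer $K\ge1$, put

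$$\lambda_e=(K+1)^{d-e}\quad(0\le e\le d),\qquad \Lambda=(K+1)^{d+1}-1 .$$

We build an instance of (P) from four kinds of points.

1. There is a *wire point* $v_i$ of weight $\lambda_0$ for each input $i$. A comparator in layer $e$ has two wire points $v^-$ and $v^+$ of weight $\lambda_e$ for its outputs. The point $v^-$ lies below both wire points that feed the comparator, and $v^+$ lies above both. Put $f(v^+)=1$.
2. Below each $v_i$ and each $v^-$ put $K-1$ further points of the same weight. Together with that wire point, they form its *group*.
3. For each input $i$, choose integers $1\le k_{i,0}<\dots<k_{i,c_i}$. Put $c_i$ *switches* below $v_i$. Above $v_i$ put $c_i+1$ *rungs*, with data $k_{i,0},\dots,k_{i,c_i}$. Switches and rungs have weight $\Lambda$.
4. There may be *probes* of weight $1$, each lying above two of the $r$ output points of the network.

Group members, switches and probes are *high*: their data exceed all the $k_{i,j}$ and are otherwise arbitrary. The points can be added one at a time, each only below or only above at most two earlier points. So these relations generate a partial order, and $|\mathcal L|\le2|X|$.

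PROPOSITION 5. *Suppose that $R$ meets every group, contains no probe, and contains exactly $j_i$ switches of input $i$. Then the values of $g_R$ at the wire points are those computed by the network from the inputs $k_{i,j_i}$. At each probe, $g_R$ is the larger of its values at the two output points under that probe.*

*Proof.* Let $g^\circ$ have the asserted values. Give each switch and each group member the value of its wire point. Give a rung with datum $k$ above $v_i$ the value $\max(k,g^\circ(v_i))$. Then $g^\circ$ is isotonic.

Let $g$ be nonnegative and isotonic. We bound the terms of $E_R(g)$ from below:

- by $\omega(x)(f(x)-g(v))$ for a high point $x\in R$ whose wire point is $v$;
- by $0$ for a high point outside $R$;
- by $\omega(v^+)(g(v^+)-1)$ for $v^+$;
- by $\Lambda(g(v_i)-k)^+$ for a rung with datum $k$ above $v_i$.

All these bounds are equalities for $g^\circ$. Up to a constant, their sum is

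$$\sum_i\psi_i(g(v_i))+\sum_{\text{comparators}}\big[\mu(v^+)g(v^+)-\mu(v^-)g(v^-)\big],$$

where $\lambda_e\le\mu(v)\le K\lambda_e$ for wire points of weight $\lambda_e$, and

$$\psi_i(u)=\Lambda\sum_j(u-k_{i,j})^+-\big(j_i\Lambda+\mu(v_i)\big)u .$$

Let $\Delta_e$ be the sum of $|g-g^\circ|$ over the $r$ wire points that carry the values after layer $e$. Put $\varepsilon_0=\sum_i(g^\circ(v_i)-g(v_i))^+$. The slope of $\psi_i$ is at most $-\lambda_0$ to the left of $k_{i,j_i}$, and at least $\Lambda-K\lambda_0=\lambda_0-1$ to the right. So the first sum exceeds its value at $g^\circ$ by at least $\varepsilon_0+(\lambda_0-1)\Delta_0$.

For a comparator fed by $u$ and $u'$, both

$$g(v^+)-\max(g(u),g(u'))\qquad\text{and}\qquad \min(g(u),g(u'))-g(v^-)$$

are nonnegative. Let $\varepsilon_e$ be the sum of these numbers over layer $e$. Sorting a pair does not increase $L_1$ distances. Hence $\Delta_e\le\Delta_{e-1}+\varepsilon_e$, and the terms of layer $e$ exceed their value at $g^\circ$ by at least $\lambda_e\varepsilon_e-K\lambda_e\Delta_{e-1}$. Since $K\sum_{e'>e}\lambda_{e'}=\lambda_e-1$, addition gives

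$$E_R(g)-E_R(g^\circ)\ge\varepsilon_0+\varepsilon_1+\dots+\varepsilon_d .$$

Thus $g^\circ$ is a minimizer, and $g_R\le g^\circ$. Moreover, all the $\varepsilon_e$ vanish for $g_R$. So $g_R\ge g^\circ$ at the inputs, hence at all wire points, and hence at the probes. ∎

We now choose a network in which each switch shifts a window of $r$ consecutive integers by one.

PROPOSITION 6. *Let $d\ge0$, $L\ge2$ and $T\ge1$ be integers, and put $r=2^dL$. There is an instance with $2T+r(d+2)+r(L-1)/2$ points and integer weights at most $2^{d+1}-1$, and an order in which every run has at least $Tr$ cuts. The order can be made that of increasing $f$, or that of decreasing $f$.*

*Proof.* Number the wires $0,\dots,r-1$ and put $r_e=r/2^e$. For $1\le e\le d$, layer $e$ compares the wires $p$ and $p+r_e$ whenever $\lfloor p/r_e\rfloor$ is even, and puts the smaller value on $p$.

Suppose that each input wire $p$ carries the integer in $(t,t+r]$ congruent to $p$ modulo $r$. We claim that after layer $e$, a wire $p$ with $\lfloor p/r_e\rfloor=j$ carries the integer in

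$$(t+jr_e,\ t+(j+1)r_e]$$

congruent to $p$ modulo $r_e$. Indeed, by induction the two values entering a comparator of layer $e$ lie in one interval of length $2r_e$ and differ by $r_e$. The smaller lies in the first half of that interval and the larger in the second.

Take $K=1$. For $1\le k\le T+r$, give input $k\bmod r$ a rung with datum $k$. For $1\le k\le T$, give it also a switch $z_k$. Divide the outputs into $2^d$ bundles of $L$ consecutive wires, and put a probe above every pair within a bundle. The number of points and the weights are as stated.

Use any order in which the high wire points come first, then $z_1,\dots,z_T$, and then the probes. The remaining points may be placed anywhere. A suitable choice of the high data makes either sorted order of this form.

Let $0\le t<T$. By Lemma (ii) and Proposition 5, just before the phase of $z_{t+1}$ the inputs carry the integers in $(t,t+r]$, and just after it they carry those in $(t+1,t+r+1]$. In bundle $j$, the output with the lowest value $t+jL+1$ therefore rises to $t+(j+1)L+1$, and the other outputs keep their values. The $L-1$ probes above the rising output rise with it. Their old values are those of the other outputs, namely $t+jL+2,\dots,t+(j+1)L$.

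Consequently, for each of the $r$ values $t+1,\dots,t+r$, some point leaves that value during this phase. A cut starts at only one value, so the phase has at least $r$ cuts. ∎

REMARK 4. A block that loses a point never occurs again. The proof therefore exhibits $Tr$ different blocks among the functions $g_t$.

PROPOSITION 7. *For each $r\ge2$ there is an instance with $O(r\log^2r)$ points and integer weights on which a uniformly random order gives at least $r(r-1)/32$ cuts in expectation, however the paths are chosen.*

*Proof.* By [17], there is a network of depth $O(\log r)$ that sorts every input on $r$ wires. It gives $G=O(r\log r)$ groups. Take $K=\lceil\log 2G\rceil$ and no probes. Give input $i\in\{1,\dots,r\}$ one switch $z_i$ and two rungs, with data $i$ and $r+1$.

Generate the order by independent uniform times $\theta(x)\in[0,1]$. With probability at least $1-G2^{-K}\ge1/2$, every group has a member with time less than $1/2$. This event is independent of the times of the switches. When it occurs, Proposition 5 applies from time $1/2$ on. The outputs then list in increasing order the indices of the untreated switches, followed by copies of $r+1$.

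If $i<i'$ and $1/2<\theta(z_i)<\theta(z_{i'})$, the output carrying $i'$ rises in the phase of $z_i$. That phase then has a cut starting at $i'$. Different pairs $(i,i')$ give different cuts, and each pair satisfies the condition with probability $1/8$. The expectation is thus at least $\frac1{16}\binom r2$. ∎

Two simpler examples account for the circuits.

PROPOSITION 8. *For integers $T,b\ge1$ there is an instance with $2T+b$ points and integer weights of sum $(2T+1)b$, and an order in which every run has at least $Tb$ circuits.*

*Proof.* Take a set $Y$ of $b$ points with weight $1$ and datum $1$. For $1\le i\le T$, take points $x_i$ and $s_i$ of weight $b$, with $f(x_i)=T+2$ and $f(s_i)=i+1$. Put $x_i$ below $s_i$ and below all of $Y$. Begin the order with $x_1,\dots,x_T$.

We claim that phase $i$ has $b$ circuits. We also claim that it ends with $g=i$ on $Y\cup\{x_i,s_i\}$, with $h=-1$ on $Y$, and with all the flow into $Y$ coming from $x_i$. This is immediate for $i=1$.

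For $i>1$, one cut raises $\{x_i,s_i\}$ to $i-1$. A second raises $Y\cup\{x_i,s_i,x_{i-1},s_{i-1}\}$ to $i$. Now $s_{i-1}$ is the only reachable sink, and the only paths to it are $x_i,y,x_{i-1},s_{i-1}$ with $y\in Y$. Each carries one unit, and $b$ of them end the phase in the claimed state. ∎

PROPOSITION 9. *For $\xi,\eta>0$ there is an instance with nine points, integer data and total weight $12(\xi+\eta)+4$ that has an infinite run if $\xi/\eta$ is irrational. If $\xi=1$ and $\eta$ is an integer, its weights are integers and it has a run with at least $2\eta$ circuits.*

*Proof.* Take points $x,s,a_0,\dots,a_3,c_1,c_2,c_3$ with $x\ll a_i\ll s$ and $a_{i-1},a_i\ll c_i$, and use the following data and weights.

| point | $x$ | $s$ | $a_i$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|---|
| $f$ | 3 | 2 | 3 | 1 | 1 | 1 |
| $\omega$ | $5(\xi+\eta)$ | $5(\xi+\eta)$ | 1 | $\xi$ | $\xi+\eta$ | $\eta$ |

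Select $x$. A cut raises every point to $1$. The paths $x,a_i,c_i$ for $i=1,2,3$ saturate the three sinks, and a second cut raises every point to $2$. Put $u=F(a_1,c_1)$ and $v=F(a_3,c_3)$. At present $(u,v)=(\xi,\eta)$, $F(a_2,c_2)=\xi+\eta$ and $F(a_1,c_2)=0$.

While $u,v>0$, perform the following round. First use the path

$$x,a_0,c_1,a_1,c_2,a_2,c_3,a_3,s,$$

which carries $\alpha=\min(u,v)$. If $u\le v$ held at the start of the round, next use $x,a_2,c_2,a_1,c_1,a_0,s$. Otherwise use $x,a_3,c_3,a_2,c_2,a_1,s$. The second path also carries $\alpha$, because $F(a_1,c_2)=\alpha$ and its other backward arc has flow at least $\alpha$. The round restores the flows into $c_2$, and replaces $(u,v)$ by $(u,v-u)$ or $(u-v,v)$, respectively.

Each round sends $2\alpha$ and decreases $u+v$ by $\alpha$. Hence $h(x)$ and $-h(s)$ never exceed $4(\xi+\eta)$, and the weights of $x$ and $s$ never limit a path. The rounds are the steps of the subtractive Euclidean algorithm. There are infinitely many if $\xi/\eta$ is irrational, and there are $\eta$ of them in the integer case. ∎

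*Proof of the Iteration Theorem.* Part (a) follows from Propositions 2 and 3.

For (b), let $w=2^d$ be the largest power of two not exceeding $\min\{W/n,\ n/\log^2n\}$. Apply Proposition 6 with

$$T=\lfloor n/10\rfloor,\qquad L=\big\lfloor\tfrac1{10}\sqrt{n/w}\big\rfloor .$$

For large $n$ we have $L\ge2$, $d+2\le\log n$, $r\le n/(10\log n)$ and $rL\le n/100$. So the instance has at most $n/2$ points. Each weight is less than $2w$, so their sum is at most $W$. The number of cuts is at least

$$Tr=\Omega(n\sqrt{nw})=\Omega(M(n,W)).$$

If $W=n$, then $d=0$ and all weights are $1$.

For (c), use Proposition 9 with $\xi=1$ and $\eta=\lfloor(W-16)/12\rfloor$. When $W\le n^2$, use instead Proposition 8 with $T=\lfloor n/4\rfloor$ and $b=\lfloor\min\{W/n,n/2\}\rfloor$. Part (d) is the irrational case of Proposition 9. ∎

*Proof of the Selection Theorem.* Part (a) is Proposition 4. Selecting uniformly from $UN$ is the same as following a uniformly random order and skipping the empty phases. So (b) follows from Proposition 7 with $r$ of order $n/\log^2n$. ∎

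REMARK 5. Proposition 1 and Remark 4, with the parameters above for $W=n^2$, show that the largest number of different blocks among $g_1,\dots,g_n$ is $\Theta(n^2/\log n)$. This statement involves only the partial problems. Any method that follows the order of Proposition 6 and lists the new blocks of each $g_t$ must therefore list $\Omega(n^2/\log n)$ blocks. The good order of Proposition 4 is defined through the solutions $g_R$, and we do not claim that it can be found cheaply. For a random order, the worst-case expected number of cuts lies between constant multiples of $n^2/\log^4n$ and $n^2/\log n$; we have not closed this gap.

## References

1. R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk, *Statistical Inference Under Order Restrictions,* New York: Wiley, 1972.
2. T. Robertson and F. T. Wright, *Algorithms in order restricted statistical inference and the Cauchy mean value property,* Ann. Statist. **8** (1980), 645–651.
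3. S. Chung, *Dual algorithm for $L_1$ isotonic optimization with weights on a partially ordered set,* Bull. Korean Math. Soc. **28** (1991), 243–254.
4. R. T. Rockafellar, *Network Flows and Monotropic Optimization,* New York: Wiley-Interscience, 1984.
5. G. Gallo, M. D. Grigoriadis and R. E. Tarjan, *A fast parametric maximum flow algorithm and applications,* SIAM J. Comput. **18** (1989), 30–55.
6. D. S. Hochbaum and M. Queyranne, *Minimizing a convex cost closure set,* SIAM J. Discrete Math. **16** (2003), 192–207.
7. Q. F. Stout, *Isotonic regression via partitioning,* Algorithmica **66** (2013), 93–112.
8. R. Kyng, A. Rao and S. Sachdeva, *Fast, provable algorithms for isotonic regression in all $\ell_p$-norms,* Advances in Neural Information Processing Systems **28** (2015).
9. H. W. Kuhn, *The Hungarian method for the assignment problem,* Naval Res. Logist. Quart. **2** (1955), 83–97.
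10. K. E. Batcher, *Sorting networks and their applications,* Proc. AFIPS Spring Joint Computer Conference **32** (1968), 307–314.
11. L. M. Goldschlager, R. A. Shaw and J. Staples, *The maximum flow problem is log space complete for P,* Theoret. Comput. Sci. **21** (1982), 105–111.
12. R. L. Graham, A. C. Yao and F. F. Yao, *Information bounds are weak in the shortest distance problem,* J. ACM **27** (1980), 428–444.
13. N. Pippenger and L. G. Valiant, *Shifting graphs and their applications,* J. ACM **23** (1976), 423–432.
14. U. Zwick, *The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate,* Theoret. Comput. Sci. **148** (1995), 165–170.
15. S. Backman and T. Huynh, *Transfinite Ford–Fulkerson on a finite network,* arXiv:1504.04363.
16. D. M. Topkis, *Minimizing a submodular function on a lattice,* Oper. Res. **26** (1978), 305–321.
17. M. Ajtai, J. Komlós and E. Szemerédi, *Sorting in $c\log n$ parallel steps,* Combinatorica **3** (1983), 1–19.
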